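# WHAT AC⁰ SEES IN AN ORBIT: SPARSELY SPANNED SUBSPACES AND RELABELED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

– Let $S\subseteq\mathbb F_2^n$ be spanned by vectors of which at most $\lambda$ are non-zero at any coordinate. Circuits of constant depth $d$ and size $M$ distinguish two cosets of $S$ with advantage above $\epsilon$ only if the cosets are separated by a parity that Gaussian elimination derives in width $O(\lambda\log^{d-1}M\cdot\log(M/\epsilon))$.

Thus bounded indistinguishability from $S$ fools $AC^0$, provided that $S$ is sparsely spanned and has small-set expansion. For quantum Tanner codes, separating any two logical cosets in depth $d\ge2$ requires size $2^{\Omega(n^{1/(d-1)})}$, which is optimal. The question for arbitrary subspaces stays open.

– If the Weisfeiler–Leman algorithm of a suitable polylogarithmic dimension does not distinguish two graphs, then an $AC^0$ circuit does not distinguish their random relabelings. The degree of the polylog depends only on the depth, and the circuit need not be symmetric in any way.

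Hence every isomorphism-invariant $AC^0$ property, and every order-invariant first-order property, is determined by sentences of counting logic with polylogarithmic quantifier rank.

**Key words.** Circuit complexity; Bounded indistinguishability; Weisfeiler–Leman algorithm; Quantum codes.

**Subject classifications.** 68Q06, 68Q17, 68Q19.

## 1. Introduction

Sitharam [24] asked whether every polylog-wise independent subspace of $\mathbb F_2^n$ fools $AC^0$. This is the linear case of a conjecture of Linial and Nisan [20], which was later proved by Bazzi [4] for depth two and by Braverman [8] for every depth.

Sitharam's own theorem has a feature that these results lack. It is *relative*: it compares a subspace with a larger one, called its residue, which need not be the whole space. The matching question is the following.

- ⋆ Suppose that two affine subspaces of $\mathbb F_2^n$ induce the same distribution on every set of polylog $n$ coordinates. Must they look alike to $AC^0$?

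For arbitrary pairs of distributions the answer is no, as Bogdanov, Ishai, Viola and Williamson [7] showed. The linear case is studied by Bogdanov, Dinesh, Filmus, Ishai, Kaplan and Srinivasan [6]. They settle it for tests such as decision trees and narrow DNFs, and show that a positive answer implies lower bounds for the inner product function. Lower bounds of that kind have recently been obtained from matrix rigidity [26], but we know of no way to derive ⋆ from them.

The method of [24] requires many almost disjoint vectors that lead from one coset to the other, and uses them to embed parity. We use almost disjoint vectors that move *within* each coset. These need not connect the two cosets at all. We show that they nevertheless restrict the parities that a circuit can examine to those that have a narrow derivation by Gaussian elimination (Theorem 4.2).

This answers ⋆ for sparsely spanned subspaces with small-set expansion, even when the second distribution is not linear (Theorem 4.4). The main examples come from good quantum LDPC codes. They are not decomposable in the sense of [24], and they satisfy parity checks of constant weight, so they are not polylog-wise independent either. We do not settle ⋆ in general.

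A coset is an orbit of a group of local moves. So is the set of all labelings of a graph, and there the same argument needs no expansion hypothesis. We show that the probability with which an $AC^0$ circuit accepts a randomly labeled graph is nearly determined by the Weisfeiler–Leman algorithm of polylogarithmic dimension (Theorem 5.2). For an isomorphism-invariant property with circuits of depth $d\geq 2$ and size $M$, dimension $O(\log^{d-1}M)$ suffices.

Bounds of this type are known for circuits whose *wiring* is symmetric [1], and [23] uses a similar hypothesis for subspaces. For invariant $AC^0$ with arbitrary wiring, the closest results we know are the locality theorems of Grohe and Schwentick [14] and of Anderson, van Melkebeek, Schweikardt and Segoufin [2]. On general structures, those theorems compare two tuples inside one structure. They do not bound the Weisfeiler–Leman dimension.

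Both results come from evaluating the circuit one input bit at a time and discarding the high frequencies after each step. The Fourier concentration theorem of Linial, Mansour and Nisan [19], in Tal's form [25], shows that little is discarded on either orbit. The truncated computation, in turn, is the same on both orbits. Gate-by-gate approximation goes back to Razborov [22], and repeated truncation to low weight is used in simulating quantum circuits [3].

Section 2 collects the known facts that we need. Section 3 describes the truncated evaluation. Section 4 applies it to subspaces, codes and training sets, and Section 5 applies it to graphs.

## 2. Background and conventions

Circuits have $\wedge$ and $\vee$ gates of unbounded fan-in, with literals at the leaves. The output node is a gate, and every node has a path to it. The size $M\ge2$ bounds the number of gates and leaves. The depth $d\ge 1$ is a constant, on which implied constants may depend. Logarithms are to base 2, and $0<\epsilon\le1$.

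Functions are real-valued, and norms are $L^2$ norms with respect to a probability distribution. For $y\in\mathbb F_2^n$ we write $|y|$ for the Hamming weight and $\chi_y(x)=(-1)^{\langle x,y\rangle}$. For a function $g$ on $\mathbb F_2^m$, let $W^{>K}[g]=\sum_{|u|>K}\hat g(u)^2$.

**THEOREM 2.1** (Tal [25]). *For each $D\ge2$ there is a constant $c$ with the following property. Suppose that $g$ has a layered, alternating circuit of depth $D$, with bottom fan-in at most $\lambda$ and at most $M$ gates above the bottom layer. Then*
$$W^{>K}[g]\le c\,2^{-K/(c\lambda\log^{D-2}M)}.$$

**COROLLARY 2.2.** *Let $h$ have depth $d$ and size $M$. Let $g$ be obtained by replacing each input of $h$ with a function of at most $\lambda$ bits. Then, for a constant $c=c(d)$,*
$$W^{>K}[g]\le c\,2^{-K/(c\lambda\log^{d-1}M)}.$$

PROOF. Make the circuit layered and alternating, with $O(M)$ gates. Write each substituted literal as a CNF or a DNF of width $\lambda$, so that its top gate merges with the gate above it. Apply Theorem 2.1 with $D=d+1$. □

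Next, let $\Omega$ be the set of bijections $\pi:[n]\to V$, with the uniform distribution. The group $S_n$ acts on functions by $(\sigma\phi)(\pi)=\phi(\pi\sigma)$. Thus $L^2(\Omega)$ is an orthogonal sum of isotypic components $H_\mu$, indexed by the partitions $\mu$ of $n$.

For repetition-free tuples $I\in[n]^j$ and $u\in V^j$, let $1_{I,u}$ be the indicator of the event $\pi(I)=u$. Let $U_j$ be the span of these indicators.

**FACT 2.3.**

*(i)* ([13]) *$U_j$ is the sum of the $H_\mu$ with $n-\mu_1\le j$.*

*(ii)* (Frobenius; see [12]) *The average of all transpositions acts on $H_\mu$ as the scalar*
$$\binom n2^{-1}\sum_{(a,b)\in\mu}(b-a)\ \le\ \frac{\mu_1-1}{n-1}.$$

Here $(a,b)$ is the cell in row $a$ and column $b$. The inequality holds because the sum is at most $\sum_a\binom{\mu_a}2\le n(\mu_1-1)/2$.

Finally, *counting logic* is first-order logic with the quantifiers "there exist at least $t$ elements." Fix a number $k$ of variables. For structures $\mathfrak A,\mathfrak B$ and tuples $u,u'$ of equal length at most $k$, write $(\mathfrak A,u)\equiv_q(\mathfrak B,u')$ if they satisfy the same formulas with $k$ variables and quantifier rank at most $q$. This relation is inherited by subtuples and by rearrangements of the tuples.

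**FACT 2.4** ([10], [16]).

*(i) If $(\mathfrak A,u)\equiv_{q+j}(\mathfrak B,u')$ and $u$ has length at most $k-j$, then there is a bijection $w\mapsto w'$ between the $j$-tuples of the two structures such that $(\mathfrak A,uw)\equiv_q(\mathfrak B,u'w')$ for all $w$.*

*(ii) Two graphs satisfy the same sentences with $k$ variables exactly when the $(k-1)$-dimensional Weisfeiler–Leman algorithm fails to distinguish them.*

## 3. Truncated evaluation

Fix a circuit $f$ of depth $d$ and size $M$. A *term* is a node other than the output, or the complement of such a node. A *conjunction* is a product of terms, where the empty product is 1. By De Morgan's laws, every conjunction has depth at most $d$ and size at most $2M$.

Let $\Omega$ be a finite probability space on which the inputs $x_i$ are given as $\{0,1\}$-valued functions. Let $\Pi$ be an orthogonal projection on $L^2(\Omega)$.

**DEFINITION 3.1.** *To each node $g$, and to its complement, we attach an operator $A_g$ and a length $L_g$.*

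*(i) For a variable, $A_{x_i}\phi=\Pi(x_i\,\Pi\phi)$ and $L_{x_i}=1$.*

*(ii) For a complement, $A_{1-g}=I-A_g$ and $L_{1-g}=L_g$.*

*(iii) If $g=a_1\wedge\dots\wedge a_s$, extend the list by $a_{2s+1-j}=a_j$ for $j\le s$. Put*
$$A_g=A_{a_{2s}}\cdots A_{a_1},\qquad L_g=\sum_{j\le2s}L_{a_j}.$$

*An $\vee$ gate is treated as the complement of the $\wedge$ of the complements of its inputs.*

Note that $L_f\le(2M)^d$. Each list is read forwards and then backwards so that all the operators remain contractions.

**LEMMA 3.2.** *Every $A_g$ is self-adjoint, with $0\le A_g\le I$. If $\|h-\Pi h\|\le\tau$ for every conjunction $h$, then*
$$\|A_gh-gh\|\le2L_g\tau$$
*for every $g$ and every conjunction $h$.*

PROOF. We use induction on the definition.

For a variable the first claim is clear. Moreover,
$$A_{x_i}h-x_ih=\Pi\big(x_i(\Pi h-h)\big)+\big(\Pi(x_ih)-x_ih\big),$$
and both $h$ and $x_ih$ are conjunctions.

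Complementation preserves the first claim, and only changes the sign of $A_gh-gh$.

In case (iii) we have $A_g=C^*C$, where $C=A_{a_s}\cdots A_{a_1}$ has norm at most 1. This gives the first claim. For the second, put $h_j=a_j\cdots a_1h$. Each $h_j$ is a conjunction, $h_{2s}=gh$, and
$$A_gh-gh=\sum_{j=1}^{2s}A_{a_{2s}}\cdots A_{a_{j+1}}\big(A_{a_j}h_{j-1}-a_jh_{j-1}\big).$$
The $j$-th summand has norm at most $2L_{a_j}\tau$. □

For the rest of the paper, given $\epsilon$ and an integer $\lambda\ge1$, we set
$$\tau=\frac{\epsilon}{4(2M)^{2d}},\qquad K=\big\lceil C_d\,\lambda\log^{d-1}M\cdot\log(M/\epsilon)\big\rceil. \tag{3.1}$$
By Corollary 2.2, the constant $C_d\ge1$ can be chosen so that
$$W^{>K/8}[g]\le\tau^2/8 \tag{3.2}$$
whenever $g$ is a conjunction whose inputs have been replaced by functions of at most $\lambda$ bits each. Note that $K\ge\lambda$.

## 4. Subspaces, codes and training sets

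**DEFINITION 4.1.** *Vectors $b^1,\dots,b^m\in\mathbb F_2^n$ have* **overlap** *$\lambda$ if at most $\lambda$ of them are non-zero at any coordinate. Let $S$ be their span, and put*
$$\partial y=(\langle b^1,y\rangle,\dots,\langle b^m,y\rangle).$$
*The* **width** *$w(y)$ is the least $t$ for which there is a sequence $0=y_0,y_1,\dots,y_T=y$ such that consecutive members differ in one coordinate and $|\partial y_j|\le t$ for all $j$.*

Overlap $\log n$ is what [24] calls almost disjointness. To interpret the width, regard
$$x=v+\sum_jr_jb^j \tag{4.1}$$
as $n$ equations in the unknowns $r_j$. A vector $y$ selects some of the equations, and $\partial y$ lists the unknowns that survive in their sum. So $w(y)$ is the number of unknowns one must hold when forming this sum one equation at a time. This is a sequential form of Gaussian width [5]. In quantum coding it is called the energy barrier [9].

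Concatenating two sequences gives
$$w(y+y')\le\max\{w(y),\ |\partial y|+w(y')\}\le w(y)+w(y').$$
Hence $\{y\in S^\perp:w(y)\le t\}$ is a subspace. We call its orthogonal complement $S_t\supseteq S$ the **$t$-residue** of $S$.

Let $\mathcal P_t$ be the span of the $\chi_y$ with $w(y)\le t$. A distribution $X$ **imitates** $S+v$ **to width** $t$ if every function in $\mathcal P_t$ has the same mean under $X$ as on $S+v$.

**THEOREM 4.2.** *Let $S$ be spanned by vectors of overlap $\lambda$. Let $f$ have depth $d$ and size $M$, and let $K$ be as in (3.1). There is one function $P\in\mathcal P_K$ such that*
$$\|f-P\|_X\le\epsilon/2$$
*for every distribution $X$ that imitates some coset of $S$ to width $4K$. Consequently:*

*(i) if $v+v'\in S_K$, then $|\mathbb E_{S+v}f-\mathbb E_{S+v'}f|\le\epsilon$;*

*(ii) if $X$ imitates $S+v$ to width $4K$, then $|\mathbb E_Xf-\mathbb E_{S+v}f|\le\epsilon$.*

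PROOF. Apply Definition 3.1 on $\mathbb F_2^n$, with $\Pi$ the projection that keeps exactly the characters $\chi_y$ with $|\partial y|\le K$. Put $P=A_f1$.

*The width of $P$.* We have $x_i\chi_y=(\chi_y-\chi_{y+e_i})/2$. If $w(y)\le K$, then
$$w(y+e_i)\le\max\{K,|\partial(y+e_i)|\}\le K+\lambda.$$
So multiplication by $x_i$ maps $\mathcal P_K$ into $\mathcal P_{K+\lambda}$, and $A_{x_i}$ maps $\mathcal P_K$ into itself. Therefore every $A_g$ preserves $\mathcal P_K$, and $P\in\mathcal P_K$.

*The error on a coset.* Fix $v$, and write $\|\cdot\|_v$ for the norm on $S+v$. With $r$ uniform in $\mathbb F_2^m$, equation (4.1) samples this coset uniformly, and $\chi_y(x)=\chi_y(v)\chi_{\partial y}(r)$. Under this substitution, $\Pi$ becomes the orthogonal projection onto Fourier degree at most $K$ in $r$. Each $x_i$ depends on at most $\lambda$ bits of $r$. By (3.2) and Lemma 3.2, for every function $\phi$ and every conjunction $h$,
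$$\|h-\Pi h\|_v\le\tau,\qquad\|A_g\phi\|_v\le\|\phi\|_v,\qquad\|A_gh-gh\|_v\le2L_g\tau. \tag{4.2}$$

*The error under $X$.* Let $X$ imitate $S+v$ to width $4K$. The square of a function in $\mathcal P_{K+\lambda}$ lies in $\mathcal P_{4K}$. Hence $\|\cdot\|_X$ and $\|\cdot\|_v$ agree on $\mathcal P_{K+\lambda}$.

We claim that if $\phi\in\mathcal P_K$, $h$ is a conjunction and $\|\phi-h\|_v\le\eta$, then
$$\|A_g\phi-g\phi\|_X\le L_g(\eta+2L_g\tau). \tag{4.3}$$

For a variable, $\Pi\phi=\phi$, so the function inside the norm is $-(I-\Pi)(x_i\phi)$. It lies in $\mathcal P_{K+\lambda}$, so its norm under $X$ equals
$$\|(I-\Pi)(x_i\phi)\|_v\le\|x_i(\phi-h)\|_v+\|(I-\Pi)(x_ih)\|_v\le\eta+\tau.$$

Complementation does not change the left side of (4.3).

In case (iii) of Definition 3.1, put $\phi_0=\phi$, $\phi_j=A_{a_j}\phi_{j-1}$ and $h_j=a_j\cdots a_1h$. Every $\phi_j$ lies in $\mathcal P_K$, and (4.2) gives
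$$\|\phi_{j-1}-h_{j-1}\|_v\le\eta+2\tau\sum_{i<j}L_{a_i}.$$
By induction, $\|\phi_j-a_j\phi_{j-1}\|_X\le L_{a_j}(\eta+2L_g\tau)$. Now
$$A_g\phi-g\phi=\sum_{j=1}^{2s}(a_{2s}\cdots a_{j+1})(\phi_j-a_j\phi_{j-1}),$$
and the products in front take values in $\{0,1\}$. Summing the bounds proves (4.3).

Taking $g=f$ and $\phi=h=1$ gives $\|P-f\|_X\le2L_f^2\tau\le\epsilon/2$. In particular, this holds for the uniform distribution on each coset.

Statement (ii) follows because $P$ has the same mean under both distributions. For (i), the mean of $P$ on $S+v$ is
$$\sum_{y\in S^\perp,\ w(y)\le K}\hat P(y)\chi_y(v),$$
which is unchanged when an element of $S_K$ is added to $v$. □

**REMARK 4.3.** When the $b^j$ are the unit vectors, $w(y)=|y|$. Part (ii) is then Braverman's theorem with $O(\log^{d-1}M\cdot\log(M/\epsilon))$-wise independence. For comparison, the bounds in [25] and [15] have exponent $3d+O(1)$.

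Part (ii) also recovers the basic step of [24]. If the $b^j$ are independent and $m>4K$, then the subspace of their even combinations imitates $S$ to width $4K$.

A vector of small width can have large weight, so imitation asks for more than agreement on small sets of coordinates. Expansion closes this gap. For a subspace $R\subseteq S^\perp$, let $|y|_R$ be the least weight in $y+R$.

**THEOREM 4.4.** *In the setting of Theorem 4.2, let $R\subseteq S^\perp$ be spanned by vectors of weight at most $t$. Suppose that, for some $\alpha>0$ and some integer $\Delta>4K/\alpha$,*
$$|y|_R\le\Delta\quad\Longrightarrow\quad|\partial y|\ge\alpha|y|_R. \tag{4.4}$$
*Let $X$ be any distribution that agrees with the uniform distribution on $S+v$ on every set of at most $\max\{t,4K/\alpha\}$ coordinates. Then $X$ imitates $S+v$ to width $4K$, and so $|\mathbb E_Xf-\mathbb E_{S+v}f|\le\epsilon$.*

PROOF. Let $w(y)\le4K$, and consider a sequence that witnesses this. Along it, $|y_j|_R$ starts at 0 and changes by at most 1 in each step. By (4.4) it never equals $\Delta$, so it stays below $\Delta$. Applying (4.4) again gives $|y|_R\le4K/\alpha$.

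Write $y=y'+z$, with $|y'|\le4K/\alpha$ and $z\in R$. Each spanning vector of $R$ has a parity that is constant on $S+v$, and so takes the same constant value under $X$. Thus $\chi_z=\chi_z(v)$ almost surely under both distributions. The means of $\chi_{y'}$ agree by hypothesis, and hence so do those of $\chi_y$. □

A CSS quantum code is given by binary matrices $H_X,H_Z$ with orthogonal row spaces $S,R$. Measuring a logical basis state in the standard basis yields a uniform element of a coset $S+v$ with $v\in R^\perp$. We call these the *logical cosets*.

The quantum Tanner codes of Leverrier and Zémor [18] have bounded row and column weights, and linear dimension and distance. Hopkins and Lin [17] prove that an explicit family of them satisfies (4.4), with $\partial=H_X$, $\alpha=\Omega(1)$ and $\Delta=\Omega(n)$.

**COROLLARY 4.5.** *For this family, a circuit of depth $d$ and size $M$ distinguishes any two logical cosets with advantage at most*
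$$M\,2^{-\Omega(n/\log^{d-1}M)}.$$
*For $d\ge2$, the least size of a circuit that accepts all of one logical coset and rejects all of another is $2^{\Theta(n^{1/(d-1)})}$.*

PROOF. By (4.4), every vector of $S^\perp$ of weight at most $\Delta$ lies in $R$. So any two logical cosets agree on every set of $\Delta$ coordinates. Choose $\epsilon$ so that $4K/\alpha$ is about $\Delta/2$, and apply Theorem 4.4. (If this requires $\epsilon>1$, the bound is trivial.)

For the second statement, we may assume that the output gate is an $\vee$, by complementing and exchanging the cosets if necessary. One of its inputs accepts at least a $1/M$ fraction of the first coset and none of the second. That input has depth at most $d-1$, so the first statement gives $\log^{d-1}M=\Omega(n)$. Conversely, some parity separates the two cosets, and every parity has depth $d$ circuits of size $2^{O(n^{1/(d-1)})}$. □

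**REMARK 4.6.** Every vector in a non-trivial logical coset has weight $\Omega(n)$. An almost disjoint family in such a coset therefore has only $O(\log n)$ members, and decomposability cannot give Corollary 4.5.

The same count supplies the example requested at the start of Open Question 4.5 of [24]. If every non-zero vector of a subspace has weight at least $n/4$, then no coset contains more than $8\log n$ almost disjoint vectors. Otherwise the two lightest would sum to a non-zero vector of the subspace of weight below $n/4$. By the Carlitz–Uchiyama bound [21], there are dual BCH codes with this property that are $\Omega(\sqrt n)$-wise independent.

As in [24], the distributions that fool a circuit also serve as training sets for it. A training set $X$ is a multiset, which we identify with its uniform distribution.

**THEOREM 4.7.** *In the setting of Theorem 4.2, let $X$ imitate $S+v$ to width $4K$. Given the $b^j$ and the values of $f$ on $X$, a deterministic algorithm finds a hypothesis in time $\mathrm{poly}(n,|X|,(m+1)^K)$. The hypothesis has error at most $4\epsilon^2$ under every distribution $X'$ that imitates $S+v$ to width $4K$.*

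PROOF. There are at most $(m+1)^K$ vectors $s=\partial y$ with $w(y)\le K$. Breadth-first search finds all of them, together with a representative $y_s$ of width at most $K$ for each. Put
$$H=\sum_s\mathbb E_X[f\chi_{y_s}]\,\chi_{y_s}.$$

Under $X$, the $\chi_{y_s}$ are orthonormal, and each $\chi_y$ with $w(y)\le K$ equals $\pm\chi_{y_s}$ almost surely for $s=\partial y$. Indeed, these are statements about means of characters of width at most $2K$, and they hold on $S+v$.

So $H$ is the projection of $f$ onto $\mathcal P_K$ in $L^2(X)$, and
$$\|H-P\|_{X'}=\|H-P\|_X\le\|f-P\|_X\le\epsilon/2.$$
Hence $\|H-f\|_{X'}\le\epsilon$. Rounding $H$ at $1/2$ gives the hypothesis. □

## 5. Relabeled graphs and invariant properties

Fix a finite relational signature whose arities are at most $\lambda$. For graphs, $\lambda=2$. Let $\mathfrak A$ be a structure with a universe $V$ of $n\geq 2$ elements. A bijection $\pi:[n]\to V$ encodes $\mathfrak A$ as a string $x(\pi)$. This string has one bit for each relation and each tuple of labels, recording whether the image of the tuple belongs to the relation. Put
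$$p_f(\mathfrak A)=\Pr_\pi[f(x(\pi))=1].$$

We take $K$ from (3.1), reduced to $n$ if it is larger, and let $\Pi$ be the orthogonal projection onto $U_K$. The first step is to transfer Fourier concentration to $S_n$. We do so by the familiar device of embedding a cube through disjoint transpositions.

**LEMMA 5.1.** *Every conjunction $h$, regarded as a function of $\pi$, satisfies $\|h-\Pi h\|\le\tau$.*

PROOF. If $K=n$ then $\Pi=I$, so assume that $K<n$. Choose $m=\lfloor n/2\rfloor$ disjoint transpositions $\sigma_1,\dots,\sigma_m$ uniformly at random. Put
$$D=\sum_{i=1}^m\frac{I-\sigma_i}2,$$
which is a sum of commuting projections. Let $Q$ project onto the eigenspaces of $D$ with eigenvalue above $K/8$.

For $r\in\mathbb F_2^m$, write $\sigma^r=\prod_i\sigma_i^{r_i}$. On each cube $\{\pi\sigma^r\}$, the operator $D$ multiplies a character by its degree. Each bit of $x(\pi\sigma^r)$ depends on at most $\lambda$ bits of $r$. So (3.2) gives
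$$\|Qh\|^2=\mathbb E_\pi\,W^{>K/8}\big[r\mapsto h(\pi\sigma^r)\big]\le\tau^2/8. \tag{5.1}$$

Now let $\phi\in H_\mu$, where $j=n-\mu_1>K$. An indicator $1_{I,u}$ with $|I|=j$ is fixed by all but at most $j$ of the $\sigma_i$. By Fact 2.3(i), the eigenvalues of $D$ on $H_\mu$ are therefore at most $j$. Hence
$$\langle\phi,D\phi\rangle\le\frac j8\|\phi\|^2+j\|Q\phi\|^2.$$
Each $\sigma_i$ is a uniform transposition, so Fact 2.3(ii) gives
$$\mathbb E\langle\phi,D\phi\rangle\ge\frac m2\cdot\frac j{n-1}\|\phi\|^2\ge\frac j4\|\phi\|^2.$$
It follows that $\mathbb E\|Q\phi\|^2\ge\|\phi\|^2/8$.

The operator $Q$ preserves every $H_\mu$. Summing over the components of $h$ gives $\|h-\Pi h\|^2\le8\,\mathbb E\|Qh\|^2$, and (5.1) finishes the proof. □

**THEOREM 5.2.** *Let $f$ have depth $d$ and size $M$. Suppose that two $n$-element structures $\mathfrak A,\mathfrak B$ satisfy the same sentences of counting logic with $k$ variables and quantifier rank at most $q$, where*
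$$k=3K+\lambda,\qquad q=\lambda+K\big(3+d\lceil\log2M\rceil\big).$$
*Then $|p_f(\mathfrak A)-p_f(\mathfrak B)|\le\epsilon$.*

*In particular, this holds for two graphs that are not distinguished by the Weisfeiler–Leman algorithm of dimension $k-1=O(\log^{d-1}M\cdot\log(M/\epsilon))$.*

PROOF. By Lemmas 3.2 and 5.1, for either structure,
$$|p_f-\langle1,A_f1\rangle|\le2L_f\tau\le\epsilon/2. \tag{5.2}$$
It suffices to show that $\langle1,A_f1\rangle$ has the same value for both.

*Matrices for the operators.* Index rows and columns by pairs $(I,u)$ of repetition-free $K$-tuples, from $[n]$ and from $V$ respectively. Let $\Phi$ be the linear map that sends the basis vector $(I,u)$ to $1_{I,u}$. Put
$$\Gamma=\Phi^*\Phi,\qquad Z_i=\Phi^*x_i\Phi.$$
Then $\Pi=\Phi\Gamma^+\Phi^*$, where $\Gamma^+$ is the Moore–Penrose inverse.

Define $Y_{x_i}=\Gamma^+Z_i$, and define the other matrices $Y_g$ by rules (ii) and (iii) of Definition 3.1. Since $\Pi\Phi=\Phi$, we have $A_{x_i}\Phi=\Phi Y_{x_i}$. By induction, $A_g\Phi=\Phi Y_g$ for all $g$.

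Let $N=n!/(n-K)!$ and let $\mathbf e$ be the all-ones vector. Then $\Phi\mathbf e=N\cdot1$ and $\Phi^*1=\mathbf e/N$, so
$$\langle1,A_f1\rangle=N^{-2}\,\mathbf e^{\mathsf T}Y_f\,\mathbf e. \tag{5.3}$$

*The entries depend only on types.* Each of these matrices has one version for $\mathfrak A$ and one for $\mathfrak B$. Say that it has *level* $t$ if, for all $I,J$, its $((I,u),(J,v))$ entry for $\mathfrak A$ equals its $((I,u'),(J,v'))$ entry for $\mathfrak B$ whenever $(\mathfrak A,uv)\equiv_t(\mathfrak B,u'v')$.

The matrix $\Gamma$ does not depend on the relations, and it commutes with every permutation of $V$. The same is therefore true of $\Gamma^+$. Thus the entries of $\Gamma^+$ depend only on $I$, $J$ and the equalities among the members of $uv$. So $\Gamma^+$ has level 0, as does the identity matrix.

Next, suppose that the bit $x_i$ refers to a relation $E$ and a tuple $T$ of at most $\lambda$ labels. The entries of $Z_i$ are
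$$\sum_{w\in E}\Pr[\pi(I)=u,\ \pi(J)=v,\ \pi(T)=w].$$
For fixed $I,J,T$, each probability depends only on the equalities in $uvw$. By Fact 2.4(i), $Z_i$ has level $\lambda$.

An entry of a product of two matrices is a sum over a middle index $(I',w)$. Apply Fact 2.4(i) to the $K$-tuple $w$, which is possible because $k\ge3K$. The resulting bijection preserves freedom from repetition. Hence the product of two matrices of level $t$ has level $t+K$.

Thus $Y_{x_i}$ has level $\lambda+K$. A gate multiplies at most $2M$ matrices, and doing so along a balanced binary tree adds at most $K\lceil\log2M\rceil$ to the level. So $Y_f$ has level $q-2K$.

A last application of Fact 2.4(i), to the $2K$-tuple $uv$, shows that the sum of the entries of $Y_f$ is the same for the two structures. By (5.3), this proves the theorem. □

Call $f$ *invariant* if, on the encodings of the structures under consideration, its value depends only on the isomorphism type.

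**COROLLARY 5.3.**

*(i) Let $f$ be invariant, of depth $d\ge2$ and size $M$. Its value on an $n$-element structure is determined by the sentences of counting logic with $O(\log^{d-1}M)$ variables and quantifier rank $O(\log^dM)$.*

*(ii) Let $\psi$ be a first-order sentence that uses a linear order, and possibly other numerical predicates, and whose truth does not depend on the order chosen. There is a constant $c$ such that the truth of $\psi$ on an $n$-element structure is determined by the order-free sentences of counting logic of quantifier rank $O(\log^cn)$.*

PROOF. For (i), suppose that $f$ accepts $\mathfrak A$ and rejects $\mathfrak B$. As before, we may assume that its output gate is an $\vee$. Some input $g$ of this gate has $p_g(\mathfrak A)\ge1/M$ and $p_g(\mathfrak B)=0$. Apply Theorem 5.2 to $g$, with depth $d-1$ and $\epsilon=1/(2M)$.

For (ii), replacing the quantifiers of $\psi$ by gates gives invariant circuits of constant depth and polynomial size. □

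The proof also converts an arbitrary circuit into a symmetric one. An arithmetic circuit is *symmetric* [11] if every permutation of $V$, acting on the inputs, extends to an automorphism of the circuit.

**COROLLARY 5.4.** *For each $f$ of depth $d$ and size $M$, there is a symmetric arithmetic circuit over $\mathbb R$, of size $M^2n^{O(K)}$, whose value on every $n$-element structure is within $\epsilon/2$ of $p_f$. In particular, every invariant $AC^0$ property is approximated pointwise, to within $1/3$, by symmetric arithmetic circuits of quasipolynomial size.*

PROOF. The entries of $Z_i$ are linear forms in the input bits. Compute (5.3) by $O(M^2)$ matrix operations, using one summation gate for each entry and one multiplication gate for each summand. Permutations of $V$ act on these gates through their indices. The error bound is (5.2). □

**REMARK 5.5.** For $d=2$, the number of variables in Corollary 5.3(i) is optimal up to a factor of $\log\log M$. Cai, Fürer and Immerman [10] construct non-isomorphic graphs $G,G'$ on $n$ vertices that satisfy the same sentences with $\Omega(n)$ variables. The property of being isomorphic to $G$ has a DNF with $\log M=O(n\log n)$.

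**REMARK 5.6.** Bounded indistinguishability cannot replace the hypothesis of Theorem 5.2.

By the classical pigeonhole argument for equal power sums, there are disjoint non-empty sets $A,A'\subseteq[m]$, with $m=O(k^2\log k)$, whose power sums of exponents $0,\dots,k$ agree. After translating them and perhaps exchanging them, we may assume that $1\in A$ is the least element of $A\cup A'$.

Let $G$ and $G'$ be disjoint unions of cliques, with sizes in $A$ and in $A'$. They have the same number $n\le m^2$ of vertices. The number of homomorphisms from a connected graph on at most $k$ vertices to a clique of size $a$ is a polynomial in $a$ of degree at most $k$. So $G$ and $G'$ have the same homomorphism counts, and hence the same induced subgraph counts, for all graphs on at most $k$ vertices.

Their random relabelings therefore agree on every $\lfloor k/2\rfloor=n^{\Omega(1)}$ bits. Yet only $G$ has an isolated vertex, and this can be tested in depth two.

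**OPEN QUESTION 5.7.** Does ⋆ hold for subspaces with no sparse spanning set? A first case is that of two cosets of a hyperplane inside a good classical LDPC code. Such a code has no low-weight vectors along which to move, while its short checks keep it from imitating the whole space.
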